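\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hl}{\hat\lambda}
\newcommand{\bP}{\overline{\Phi}}
\newcommand{\step}[1]{\medskip\noindent{\em #1}\par\medskip\noindent}
\begin{document}
\title{Normal approximation up to the large deviation scale in a regression model with bounded, conditionally centred errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study fixed-design kernel regression when the errors form a bounded random field, with non-degenerate conditional variances, in which each variable has mean zero given all the variables beyond a fixed distance. Neither stationarity nor mixing is assumed. From the independence polynomial of the $N$ weighted residuals in a window, we build a statistic $R$ which agrees to first order with the studentized kernel estimate. At the true regression function,
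$$\P(R>z)=(1-\Phi(z))\big(1+O((1+z)/\sqrt N)\big),\qquad 0\le z\le c\sqrt N.$$
The error term is optimal, and the zone of normal convergence is $o(N^{1/2})$ instead of the classical $o(N^{1/6})$. The result holds for non-degenerate, conditionally centred local functions of finite-state, finite-range Gibbs fields at every temperature. It fails for lexicographic martingale differences. It gives asymptotically exact simultaneous tests on $k$ separated windows of an image when $N/\log k\to\infty$.

{\em Short title:} Normal approximation up to the large deviation scale.
\end{abstract}

\section{Introduction and notations}

This paper deals with the accuracy, far in the tails, of tests based on kernel estimates when the errors are spatially dependent. We work in the fixed-design model
\begin{equation}\label{model}
Y_i=g(i/n)+\varepsilon_i,\qquad i\in\Lambda_n=\{1,\dots,n\}^d,
\end{equation}
where $g$ is unknown and $(\varepsilon_i)_{i\in\Z^d}$ is a centred real random field, not necessarily stationary. Given a kernel $K$ vanishing outside $[-1,1]^d$ and a bandwidth $h_n\in[1/n,1]$, the kernel estimate at $x\in[0,1]^d$ is
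$$
g_n(x)=\frac{\sum_{i\in\Lambda_n}a_i(x)Y_i}{\sum_{i\in\Lambda_n}a_i(x)},\qquad a_i(x)=K\Big(\frac{x-i/n}{h_n}\Big).
$$
Write $|\cdot|$ for the maximum norm. The estimate uses the window $\Lambda_n(x)=\{i\in\Lambda_n\,;\,|x-i/n|\le h_n\}$, whose cardinality is of order $N_n=(nh_n)^d$.

El Machkouri and Stoica \cite{ES} proved that $g_n(x)$ is asymptotically mixed normal for stationary errors satisfying the projective criterion of Dedecker \cite{Ded}. They used this to attach a $p$-value to each pixel of an image. However, a decision at level $\alpha$ about $k$ locations rests on $p$-values of order $\alpha/k$, and a central limit theorem says nothing about their relative accuracy when $k$ is large. One needs a statistic $R$, computable without knowing the law of the errors, such that
\begin{equation}\label{goal}
\P(R>z)/\bP(z)\longrightarrow1
\end{equation}
over as wide a range of $z$ as possible. Here $\Phi$ is the standard normal distribution function and $\bP=1-\Phi$.

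For the studentized sum of $N$ independent variables with third moments, (\ref{goal}) holds for $z=o(N^{1/6})$. It fails at the order $N^{1/6}$ for skewed variables, even bounded ones (Shao \cite{Shao}, Jing, Shao and Wang \cite{JSW}). Cram\'er-type theorems under weak, local or martingale dependence are given by Chen et al. \cite{CSWX}, Fan et al. \cite{FGLS}, Liu and Zhang \cite{LZ}, and in the recent preprints \cite{P1}, \cite{P2}. For Berry--Esseen bounds under local dependence, see Zhang \cite{Zh} and Cai, Shao and Zhang \cite{CSZ}. For conditionally centred fields, studentized central limit theorems valid under phase transition are due to Guyon and K\"unsch \cite{GK}, Comets and Jan\v{z}ura \cite{CJ} and Deb \cite{Deb}. These give no information on the tails.

We obtain (\ref{goal}) for all $z=o(N^{1/2})$ when the field is bounded, conditionally centred and non-degenerate. To our knowledge this is new even for $m$-dependent fields.

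Our statistic extends the signed root of the empirical likelihood ratio of Owen \cite{Owen}, which Chen and Qin \cite{CQ} applied to local smoothing. That ratio is the maximum in $\lambda$ of $\prod_i(1+\lambda X_i)$. Mykland \cite{My1} viewed this product as a likelihood for martingales, and in \cite{My2} he related the tail accuracy of signed likelihood roots to the Bartlett identities. Kitamura treated dependent data by blocking \cite{Ki1}, and logarithmic large deviations for independent data \cite{Ki2}. When each $X_i\ge-1$ is centred given all the others, Ming, Shen and Wang \cite{MSW} showed that the maximum over $\lambda\in[0,1]$ exceeds $e^{z^2/2}$ with probability at most $e^{-z^2/2}$. This upper bound is larger than $\bP(z)$ by a factor of order $1+z$. We replace the product by the independence polynomial of the neighbourhood graph. Its derivative is exactly the operator that appears in Stein's method, and this removes the whole Cram\'er series.

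We denote by $\sharp\Gamma$ the cardinality of a set $\Gamma$. For $\Gamma\subset\Z^d$ and an integer $m\ge0$, put
$$
\OO_m(\Gamma)=\sigma\big(\varepsilon_j\,;\,|j-i|>m\text{ for all }i\in\Gamma\big),\qquad
\varphi(m)=\sup_{i}\big\|E\big(\varepsilon_i\,|\,\OO_m(\{i\})\big)\big\|_\infty .
$$
The field is {\em conditionally centred} if $\varphi(m)=0$ for some $m$. The case $m=0$ is the strong martingale-difference property of the Gibbs fields of Nahapetian and Petrosian \cite{NP}, which are among the motivating examples of \cite{ES}. We also allow $\varphi(m)$ to be small rather than zero. Our hypotheses are two-sided and uniform, so they do not cover every field considered in \cite{ES}. Proposition \ref{sharp} shows that some restriction of this kind is needed.

\section{Main results}

Let $I$ be a set of $N$ indices with a reflexive and symmetric relation $\sim$. A subset of $I$ is {\em free} if no two distinct elements of it are related. For $w\in\R^I$ we set
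$$
S(w)=\sum_{i}w_i,\qquad Q(w)=\sum_i\sum_{j\sim i}w_iw_j,\qquad
Z_w(\lambda)=\sum_{B\text{ free}}\lambda^{\sharp B}\prod_{i\in B}w_i .
$$
Thus $Z_w(0)=1$ and $Z_w'(0)=S(w)$.

\medskip\noindent
\textbf{Definition.} {\em If $S(w)>0$, let $\hl(w)$ be the smallest positive zero of $Z'_w$. If $S(w)<0$, let it be the largest negative zero. If $S(w)=0$, let $\hl(w)=0$. Put
$$
R(w)=\mathrm{sign}(S(w))\,\sqrt{2\log Z_w(\hl(w))}.
$$
When the required zero does not exist, $\hl(w)$ and $R(w)$ are infinite with the sign of $S(w)$.}

\medskip
We have $R(-w)=-R(w)$ and $R(tw)=R(w)$ for $t>0$. If $\sim$ is equality, then $Z_w(\lambda)=\prod_i(1+\lambda w_i)$ and $R^2$ is Owen's statistic. Let $\W$ be the convex set of all $w$ such that $\sum_{j\sim i}|w_j|\le1$ for every $i$. Fix $v\in(0,1]$. Our assumptions on a random vector $X=(X_i)_{i\in I}$ are the following.
\begin{itemize}
\item[\textbf{A1)}] $X\in\W$ almost surely.
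\item[\textbf{A2)}] $\sum_{i\in I}\|E(X_i\,|\,X_j,\ j\not\sim i)\|_\infty\le1$.
\item[\textbf{A3)}] $\P(Q(X)<vN)\le e^{-vN}$.
\end{itemize}
For bounded variables, A1) is a choice of scale. Assumption A3) only keeps $Q(X)/N$ away from zero; this ratio need not concentrate. In the next two statements $C_v=(2/v)^\gamma$, where $\gamma$ is an absolute constant. The first one compares $R$ with the studentized sum $T=S/\sqrt Q$.

\begin{Prop}\label{student}
Let $w\in\W$ satisfy $Q(w)\ge vN$, and put $r=\min(|R(w)|,|T(w)|)$. If $r\le\sqrt N/C_v$, then $|R(w)-T(w)|\le C_v\,r^2/\sqrt N$.
\end{Prop}

\noindent
\textbf{Main theorem.} {\em Under {\rm A1)}, {\rm A2)} and {\rm A3)}, for every real $z$ with $|z|\le\sqrt N/C_v$,}
\begin{equation}\label{main}
\big|\P(R(X)>z)-\bP(z)\big|\le\frac{C_v}{\sqrt N}\,e^{-z^2/2}.
\end{equation}

For $z\ge0$ we have $e^{-z^2/2}\le3(1+z)\bP(z)$. So the relative error is at most $3C_v(1+z)/\sqrt N$.

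We return to the model (\ref{model}). Take $I=\Lambda_n(x)$, and let $i\sim j$ mean $|i-j|\le m$. For a deterministic candidate $f$ for the regression function, define
$$
R_n(x,f)=R\Big(\big(a_i(x)(Y_i-f(i/n))\big)_{i\in\Lambda_n(x)}\Big).
$$
For $f=g$, the corresponding $T$ is the studentized version of $g_n(x)-Eg_n(x)$. We assume:
\begin{itemize}
\item[\textbf{B1)}] $0\le K\le1$, $K(0)>0$, and $K$ is Lipschitz on $[-1,1]^d$ and zero outside.
\item[\textbf{B2)}] $|\varepsilon_i|\le A$ for all $i$, where $A\ge1$.
\item[\textbf{B3)}] There are $\sigma>0$ and $\ell_0$ such that, for every cube $\Delta\subset\Z^d$ whose side lies between $\ell_0$ and $nh_n$,
$$E\Big(\big(\textstyle\sum_{i\in\Delta}\varepsilon_i\big)^2\,\Big|\,\OO_m(\Delta)\Big)\ge\sigma^2\,\sharp\Delta\quad\text{a.s.}$$
\end{itemize}

\noindent
\textbf{Corollary.} {\em Assume {\rm B1)}, {\rm B2)}, {\rm B3)} and $3^dN_n\varphi(m)\le1$. Let $x\in[0,1]^d$ and
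$$
b_n=\max_{i\in\Lambda_n(x)}|g(i/n)-f(i/n)|,\qquad\delta_n=N_n^{-1/2}+N_n^{1/2}b_n .
$$
There is $\gamma'$, depending only on $(d,K,\sigma,\ell_0)$, such that the following holds with $C_*=(2A(m+1))^{\gamma'}$. If $C_*(1+|z|)\delta_n\le1$, then}
$$
\big|\P\big(R_n(x,f)>z\,\big|\,\OO_m(\Lambda_n(x))\big)-\bP(z)\big|\le C_*\,\delta_n\,e^{-z^2/2}\quad\text{a.s.}
$$

For a test of the hypothesis $g=f$ we have $b_n=0$. For a confidence set for $g(x)$ one takes $f$ constant, and $b_n=O(h_n)$ at the true value if $g$ is Lipschitz. Since the bound is conditional, it can be multiplied over any number of windows at mutual distance greater than $m$.

\medskip\noindent
\textbf{Remark 1.} Conditions B2), B3) and $\varphi(m)=0$ hold in each of the following cases.
\begin{itemize}
\item[(a)] The field is bounded, $\varphi(0)=0$ and $E(\varepsilon_i^2\,|\,\varepsilon_j,\,j\ne i)\ge\sigma^2$.
\item[(b)] The field is bounded, stationary and $m$-dependent, and $\sum_kE(\varepsilon_0\varepsilon_k)>0$.
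\item[(c)] Let $\xi$ be any Gibbs field with finite state space for a real-valued, translation-invariant interaction of finite range. Let $\varepsilon_i=u((\xi_{i+j})_{|j|\le m})$ satisfy $E(\varepsilon_i\,|\,\xi_j,\,j\ne i)=0$, as pseudo-likelihood scores do. Suppose that the formal sum $\sum_i\varepsilon_i$ is changed by some finite modification of some configuration.
\end{itemize}
An example of (c) is $\varepsilon_i=\xi_i-E(\xi_i\,|\,\xi_j,\,j\ne i)$ in any Gibbs state of the zero-field Ising model, at any positive temperature, including the critical one.

If instead B2) and B3) hold and $\varphi$ decays exponentially, we may increase $m$ to the order $\log N_n$. Then $C_*$ is a power of $\log N_n$.

\medskip\noindent
\textbf{Remark 2.} Unbounded errors can be treated at a logarithmic cost. Assume B1), B3), $\varphi(m)=0$ and $\sup_i\|E(e^{t|\varepsilon_i|}\,|\,\OO_m(\{i\}))\|_\infty<\infty$ for some $t>0$. Clip the residuals at $\pm A$, where $A$ is a large multiple of $\log N_n$. For $N_n$ large, the corollary then holds for $f=g$, with $C_*$ a power of $\log N_n$.

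\medskip
The next result shows that (\ref{main}) cannot be improved, and that the hypotheses of \cite{ES} give no rate at all, even at $z=0$. Its second part is in the spirit of El Machkouri and Voln\'y \cite{EV}.

\begin{Prop}\label{sharp}
{\rm(i)} Let the $X_i$ be independent symmetric signs and let $\sim$ be equality. Then $\P(R(X)=z)\ge e^{-z^2/2}/\sqrt{2N}$ for every finite value $z$ of $R(X)$. Every point of $[-\sqrt N/2,\sqrt N/2]$ is within $O(N^{-1/2})$ of such a value.

{\rm(ii)} Let $K=\ind_{[-1,1]^d}$, $x\in(0,1)^d$, $h_n\to0$, $nh_n\to\infty$ and $u_n\to0$. There is a stationary field with $|\varepsilon_i|\in\{1,2\}$, which is a martingale difference for the lexicographic order, such that $|\P(R_n(x,g)>0)-1/2|\ge u_n$ for infinitely many $n$.
\end{Prop}

\section{Proofs}
\subsection{Proof of the main theorem}

In this subsection $C,C_1,\dots$ denote positive constants bounded by an absolute power of $2/v$, and $c,c_1,\dots$ denote inverses of such constants. The symbol $O(\cdot)$ refers to a constant $C$. Put $\delta=N^{-1/2}$. We may assume that $N$ exceeds any given $C$, since otherwise (\ref{main}) is trivial for $\gamma$ large enough.

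The idea is to show that the law of $R(X)$, weighted by $e^{r^2/2}$, is almost invariant under translations. For the use of Stein identities in moderate deviations, see Chen, Fang and Shao \cite{CFS}.

\step{3.1.1 A zero-free disc}
Let $\NN_j=\{i\,;\,i\sim j\}$, and let $w^j$ be the vector $w$ with its coordinates in $\NN_j$ replaced by $0$. If $w\in\W$, then $w^j\in\W$ and $\|w-w^j\|_1\le1$. By considering the free sets which contain $j$, we get
\begin{equation}\label{deriv}
\frac{\partial Z_w(\lambda)}{\partial w_j}=\lambda Z_{w^j}(\lambda),\qquad Z_w'(\lambda)=\sum_jw_jZ_{w^j}(\lambda).
\end{equation}
The following lemma is a standard form of the Shearer--Dobrushin bound (see Scott and Sokal \cite{SS}).

\begin{lemma}\label{zero}
If $w\in\W$, $\lambda\in\mathbb C$ and $|\lambda|\le1/4$, then $Z_w(\lambda)\neq0$ and $|Z_{w^j}(\lambda)|\le2|Z_w(\lambda)|$ for all $j$.
\end{lemma}
{\em Proof of Lemma \ref{zero}}. For $B\subset I$, let $Z_B$ be the value of the polynomial when the coordinates outside $B$ are set to $0$. We prove by induction on $\sharp B$ that $Z_B\ne0$ and that $|Z_B/Z_{B\setminus\{i\}}-1|\le2|\lambda w_i|$ for $i\in B$. We have $Z_\emptyset=1$ and
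\begin{equation}\label{rec}
Z_B=Z_{B\setminus\{i\}}+\lambda w_iZ_{B\setminus\NN_i}.
\end{equation}
Remove the points of $\NN_i$ one at a time. The induction hypothesis gives
$$
|Z_{B\setminus\{i\}}|\ge|Z_{B\setminus\NN_i}|\prod_{j\sim i}(1-2|\lambda w_j|)\ge\tfrac12|Z_{B\setminus\NN_i}|.
$$
As $2|\lambda w_i|\le1/2$, this completes the induction. The same product gives $|Z_I|\ge\frac12|Z_{I\setminus\NN_j}|$.\hfill$\Box$

\medskip
Hence $\psi_w=\log Z_w$, with $\psi_w(0)=0$, is analytic on this disc and real on its real diameter. By (\ref{deriv}) and the convexity of $\W$,
\begin{equation}\label{lip}
|\psi_w(\lambda)-\psi_y(\lambda)|\le2|\lambda|\,\|w-y\|_1,\qquad w,y\in\W,\ |\lambda|\le1/4.
\end{equation}
Taking $y=0$ gives $|\psi_w|\le N/2$. By Cauchy's inequalities, for $|\lambda|\le1/8$ and $0\le p\le3$,
\begin{equation}\label{cauchy}
|\psi_w^{(p)}(\lambda)-\psi_y^{(p)}(\lambda)|\le2^{11}\|w-y\|_1,\qquad|\psi_w^{(p)}(\lambda)|\le2^{11}N.
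\end{equation}
Since $Z_w''(0)=S(w)^2-Q(w)$, we have $\psi_w'(0)=S(w)$ and $\psi_w''(0)=-Q(w)$.

\step{3.1.2 Stability of the statistic}
Put $\lambda_0=2^{-14}v$ and $z_0=\lambda_0\sqrt{vN/8}$. Let $w\in\W$ satisfy $Q(w)\ge vN/4$. By (\ref{cauchy}),
\begin{equation}\label{concave}
vN/8\le-\psi_w''\le CN\quad\text{on }[-\lambda_0,\lambda_0].
\end{equation}
In particular, if $\psi'_w$ has a zero in this interval, that zero is $\hl(w)$. We shall use the identity $\psi_w(\lambda)=\lambda\psi_w'(\lambda)-\int_0^\lambda t\psi_w''(t)\,dt$. If $|\lambda|\le\lambda_0$ and $\lambda$ lies between $0$ and $\hl(w)$, it gives
\begin{equation}\label{lower}
R(w)^2/2\ge\psi_w(\lambda)\ge vN\lambda^2/16 .
\end{equation}
So $|R(w)|<z_0$ implies $|\hl(w)|\le\lambda_0|R(w)|/z_0$. If $|\hl(w)|\le\lambda_0$, the same identity gives
\begin{equation}\label{kappa}
R(w)=\hl(w)\sqrt{\kappa(w)},\qquad\kappa(w)=-2\int_0^1t\,\psi_w''(t\hl(w))\,dt\in[vN/8,CN].
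\end{equation}
Define
$$\EE=\{w\in\W\,;\,Q(w)\ge vN/3,\ |R(w)|\le z_0/2\}.$$

\begin{lemma}\label{stab}
Let $w\in\EE$ and $y\in\W$, with $t=\|w-y\|_1\le cN$. Then $|R(w)-R(y)|\le C_1t\delta$, where $C_1\geq1$. If $t\le1$, then moreover
\begin{align}
R(w)-R(y)&=\frac{S(w)-S(y)}{\sqrt{Q(w)}}+O\Big(\frac{1+|R(w)|}N\Big),\label{inc}\\
e^{R(y)^2/2}&=Z_y(\hl(w))\,\big(1+O(1/N)\big).\label{env}
\end{align}
\end{lemma}
{\em Proof of Lemma \ref{stab}}. We have $|\hl(w)|\le\lambda_0/2$. By (\ref{cauchy}), $Q(y)\ge vN/4$ and $|\psi_y'(\hl(w))|\le Ct$. By (\ref{concave}), $\psi_y'$ vanishes within distance $Ct/N\le\lambda_0/2$ of $\hl(w)$. Hence $|\hl(w)-\hl(y)|\le Ct/N$, and (\ref{cauchy}) gives $|\kappa(w)-\kappa(y)|\le Ct$. The first claim now follows from
\begin{equation}\label{split}
R(w)-R(y)=\big(\hl(w)-\hl(y)\big)\sqrt{\kappa(y)}+\hl(w)\big(\sqrt{\kappa(w)}-\sqrt{\kappa(y)}\big).
\end{equation}

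Let $t\le1$ and put $\mu=|\hl(w)|+1/N$, so that $\mu\le C\delta(1+|R(w)|)$. For some $\lambda$ between $\hl(w)$ and $\hl(y)$,
$$
-\psi_y''(\lambda)\big(\hl(w)-\hl(y)\big)=(\psi_w'-\psi_y')(\hl(w))=S(w)-S(y)+O(\mu).
$$
Both $-\psi_y''(\lambda)$ and $\kappa(y)$ are at least $vN/8$ and equal $Q(w)+O(N\mu)$. So the first term on the right of (\ref{split}) is $(S(w)-S(y))/\sqrt{Q(w)}+O(\mu\delta)$. The second term is $O(\mu\delta)$. This proves (\ref{inc}). Finally, Taylor's formula at the critical point $\hl(y)$ gives $\psi_y(\hl(y))-\psi_y(\hl(w))=O(1/N)$, which is (\ref{env}).\hfill$\Box$

\step{3.1.3 A weighted Stein identity}
Consider the finite measure on $\R$ given by
$$
\nu(B)=E\big(e^{R(X)^2/2}\,\ind_{\{X\in\EE,\ R(X)\in B\}}\big).
$$

\begin{lemma}\label{stein}
Let $G$ be a function of class $C^2$ which vanishes outside $[-z_0/4,z_0/4]$. Put $\Gamma(r)=|G(r)|+(1+|r|)|G'(r)|+|G''(r)|$. Then
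$$
\Big|\int G'\,d\nu\Big|\le C\int\Gamma(r)\,\nu([r-C_1\delta,r+C_1\delta])\,dr+e^{-vN/2}\|G'\|_\infty .
$$
\end{lemma}
{\em Proof of Lemma \ref{stein}}. Let $\omega(w)$ be $0$ if $Q(w)\le vN/2$, be $1$ if $Q(w)\ge vN$, and be affine in $Q(w)$ in between. Put $s=\omega/\sqrt Q$, with $s=0$ where $\omega=0$. Since $|Q(w)-Q(w^j)|\le C$, we have $s\le C\delta$ and $|s(w)-s(w^j)|\le C\delta^3$. Define the bounded function
$$
F(w)=s(w)\,e^{R(w)^2/2}\,G(R(w)).
$$
Such expressions are understood to be $0$ where $R$ is infinite.

If $F(w^j)\ne0$, then $Q(w^j)\ge vN/2$ and $|R(w^j)|\le z_0/4$. Lemma \ref{stab}, applied to the pair $(w^j,w)$, then shows that $w\in\EE$. So all the $F(w^j)$ vanish when $w\notin\EE$.

Now let $w\in\EE$. We drop the argument $w$, and we write $R_j=R(w^j)$ and $J=[R-C_1\delta,R+C_1\delta]$. All the $R_j$ lie in $J$. Any $C^1$ function $q$ satisfies $\sup_J|q|\le\delta^{-1}\int_J|q|+\int_J|q'|$. Since $\delta(1+|R|)\le C$, it follows that
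\begin{equation}\label{sup}
\delta\sup_J|G|+\delta(1+|R|)\sup_J|G'|\le C\int_J\Gamma .
\end{equation}
Put $u_j=w_jZ_{w^j}(\hl)/Z_w(\hl)$. By Lemma \ref{zero} and (\ref{lip}), $|u_j|\le2$ and $u_j=w_j+O(\delta|R|)$. Since $Z_w'(\hl)=0$, formula (\ref{deriv}) gives the exact cancellation
\begin{equation}\label{cancel}
\sum_ju_j=0 .
\end{equation}
By (\ref{env}), $w_je^{R_j^2/2}=e^{R^2/2}u_j(1+O(1/N))$. Therefore
$$
e^{-R^2/2}\sum_jw_jF(w^j)=s\sum_ju_jG(R_j)+O\big(\delta\sup_J|G|\big).
$$
By (\ref{cancel}) we may replace $G(R_j)$ by $G(R_j)-G(R)$. Taylor's formula then gives
$$
s\sum_ju_jG(R_j)=-s\,G'(R)\sum_ju_j(R-R_j)+O\Big(\int_J|G''|\Big).
$$
We have $\sum_jw_j(S(w)-S(w^j))=Q$. So (\ref{inc}) yields
$$
\sum_ju_j(R-R_j)=\sum_jw_j(R-R_j)+O(|R|)=\sqrt Q+O(1+|R|).
$$
Combining the last three displays with (\ref{sup}), we obtain
\begin{equation}\label{path}
\Big|\sum_jw_jF(w^j)+\omega\,e^{R^2/2}G'(R)\Big|\le Ce^{R^2/2}\int_J\Gamma .
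\end{equation}
By (\ref{env}), Lemma \ref{zero} and (\ref{sup}), the quantity $\max_j|F(w^j)|$ satisfies the same upper bound.

The variable $F(X^j)$ is a function of the $X_i$ with $i\not\sim j$. Hence A2) gives
$$\Big|E\sum_jX_jF(X^j)\Big|\le E\max_j|F(X^j)|.$$
Integrating (\ref{path}) over the event $\{X\in\EE\}$, we get
$$
\big|E\big(\ind_{\{X\in\EE\}}\,\omega\,e^{R^2/2}G'(R)\big)\big|\le C\,E\Big(\ind_{\{X\in\EE\}}\,e^{R^2/2}\int_J\Gamma\Big).
$$
By Fubini's theorem, the right-hand side is the first term in the bound of the lemma. By A3), replacing $\omega$ by $1$ on the left costs at most $e^{-vN}e^{z_0^2/8}\|G'\|_\infty$. Since $z_0^2\le vN$, the lemma follows.\hfill$\Box$

\step{3.1.4 The mass of short intervals}
Let $\tau=L\delta$, where the constant $L\ge C_1$ is chosen below. We may assume that $\tau\le1/2$. Put
$$
M(t)=\tau^{-1}\sup_{|r|\le t}\nu([r-\tau,r+\tau]).
$$
Let $U\subset[-t,t]$ be a closed interval of length $|U|\ge\tau$. Its $\tau$-neighbourhood is covered by at most $3|U|/\tau$ intervals $[r-\tau,r+\tau]$ with $r\in U$. By Fubini's theorem,
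\begin{equation}\label{cover}
\int_U\nu([r-C_1\delta,r+C_1\delta])\,dr\le6C_1\delta\,|U|\,M(t).
\end{equation}

Fix a $C^1$ function $\zeta$ with $\ind_{[-1,1]}\le\zeta\le\ind_{[-2,2]}$. For $2\le t\le z_0/8$ and $|a|\le t$, let $G$ be the compactly supported function with derivative
$$
G'(r)=\tau^{-1}\zeta((r-a)/\tau)-\zeta(r).
$$
Up to an absolute factor, $\Gamma$ is bounded by
$$
\ind_{[-t-2\tau,\,t+2\tau]}+(t\tau^{-1}+\tau^{-2})\,\ind_{[a-2\tau,\,a+2\tau]}.
$$
Also $\int\zeta\,d\nu\le e^2$ and $e^{-vN/2}\|G'\|_\infty\le1$. So Lemma \ref{stein} and (\ref{cover}) give
$$
M(t)\le9+C_2\,(\delta t+1/L)\,M(t+2\tau),
$$
where $C_2$ does not depend on $L$. Choose
$$
L=\max(C_1,4C_2),\qquad c_1=\min\Big(\frac1{12L},\frac{z_0}{8\sqrt N}\Big),\qquad z_1=\frac{c_1\sqrt N}2 .
$$
Then $M(t)\le9+M(t+2\tau)/2$ for $2\le t\le2z_1$.

Starting from $t=z_1$, we iterate this inequality $\lfloor z_1/(2\tau)\rfloor\ge3c_1^2N-1$ times. At the end we use the trivial bound $M(2z_1)\le\tau^{-1}e^{(2z_1+1)^2/2}\le\sqrt Ne^{c_1^2N+1}$. As $3\log2>2$, this gives
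$$M(z_1)\le18+2e\sqrt Ne^{-c_1^2N}\le19.$$
Returning to Lemma \ref{stein}, we find that every $G$ of class $C^2$ which vanishes outside $[-z_1,z_1]$ satisfies
\begin{equation}\label{flat}
\Big|\int G'\,d\nu\Big|\le C\delta\int\Gamma(r)\,dr+e^{-vN/2}\|G'\|_\infty .
\end{equation}

\step{3.1.5 The far tail}
For real $|\lambda|\le1/4$, the variables $Z_X(\lambda)$ and $Z_{X^j}(\lambda)$ are positive. By (\ref{deriv}), A2) and Lemma \ref{zero}, $|EZ_X'(\lambda)|\le2EZ_X(\lambda)$. Hence $EZ_X(\lambda)\le2$.

Suppose that $Q(X)\ge vN$ and $|R(X)|>z_1-1$. Either $|\hl(X)|>\lambda_0$, or (\ref{kappa}) applies. In both cases $|\hl(X)|\ge\lambda_1$ for a constant $\lambda_1=c\le\lambda_0$. By (\ref{lower}), one of the two variables $Z_X(\pm\lambda_1)$ is then at least $e^{vN\lambda_1^2/16}$. Markov's inequality and A3) give
\begin{equation}\label{tail}
\P\big(X\notin\EE\ \text{ or }\ |R(X)|>z_1-1\big)\le5e^{-c_2N}.
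\end{equation}

\step{3.1.6 Conclusion}
Let $0\le z\le c_3\sqrt N$. We take $c_3\le1$ so small that $e^{-c_2N}$, $e^{-vN/2}$ and $e^{-(z_1-1)^2/2}$ are all at most $\delta e^{-z^2/2}$.

Let $H$ be a nondecreasing $C^1$ function equal to $0$ on $[-\infty,z-\delta]$ and to $1$ on $[z+\delta,\infty]$. Let $\chi$ be a $C^1$ function with $|\chi'|\le2$ and $\ind_{[1-z_1,z_1-1]}\le\chi\le\ind_{[-z_1,z_1]}$. Define
$$
G(r)=\int_{-\infty}^r(H(t)-\theta)\,\chi(t)\,e^{-t^2/2}\,dt,
$$
where $\theta\in[0,1]$ is chosen so that $G(+\infty)=0$. Since $z\delta\le1$, we have
\begin{equation}\label{theta}
|\theta-\bP(z)|\le C\delta e^{-z^2/2},\qquad(1+z)\,\theta\le Ce^{-z^2/2}.
\end{equation}

We now bound $\int\Gamma$. First, $|G(r)|\le\sqrt{2\pi}\,\theta\,\Phi(r)$ for $r\le z-\delta$, and $|G(r)|\le\sqrt{2\pi}\,\bP(r)$ for $r\ge z-\delta$. Next,
$$
(1+|r|)|G'(r)|+|G''(r)|\le\Big(H'(r)+(3+2|r|)\big(\theta+\ind_{\{r\ge z-\delta\}}\big)\Big)e^{-r^2/2}.
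$$
Together with (\ref{theta}), these bounds give $\int\Gamma\le Ce^{-z^2/2}$.

On the other hand, by (\ref{tail}),
$$
\int G'\,d\nu=E\big(\ind_{\{X\in\EE\}}\,\chi(R)\,(H(R)-\theta)\big)=EH(R(X))-\theta+O(e^{-c_2N}).
$$
So (\ref{flat}) and (\ref{theta}) yield $|EH(R(X))-\bP(z)|\le C\delta e^{-z^2/2}$. We may choose $H\le\ind_{(z,\infty]}$, and we may also choose $H\ge\ind_{[z,\infty]}$. Hence the same bound holds for both $\P(R(X)>z)$ and $\P(R(X)\ge z)$. Applying this to $-X$ settles the case $z<0$, and the main theorem follows.\hfill$\Box$

\subsection{Proof of the corollary}

Here $C'$ and $c'$ depend only on $(d,K,\sigma,\ell_0)$. The constants $C$ and $1/c$ are bounded by powers of $2A(m+1)$ whose exponents depend on the same data. By enlarging $C_*$ we may assume that $nh_n\ge C$ and $b_n\le c$, since otherwise no $z$ is admissible.

The window $I=\Lambda_n(x)$ is a box with sides between $nh_n/2$ and $3nh_n$. Put $N=\sharp I$, $D=(2m+1)^d$, $a_i=a_i(x)$ and $X_i=a_i\varepsilon_i/(2AD)$. We work under a regular conditional law given $\OO_m(I)$. Assumption A1) is clear. Assumption A2) holds because $\OO_m(I)\subset\OO_m(\{i\})$ for $i\in I$, and $N\varphi(m)\le1$.

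To check A3), partition $\Z^d$ into cubes of side $\ell$, where $\max(\ell_0,m+1)\le\ell\le C$, and keep the cubes $\Delta$ contained in $I$. Let $a_\Delta$ be the value of $a_i$ at one point of $\Delta$. Let $q_\Delta$ be the sum of $\varepsilon_i\varepsilon_j$ over $i,j\in\Delta$ with $|i-j|\le m$. By B1), $\ell^d\sum_\Delta a_\Delta^2\ge c'N$. Counting the pairs which lie in no retained cube, and using the Lipschitz property of $K$, we get
$$
\Big|(2AD)^2Q(X)-\sum_\Delta a_\Delta^2q_\Delta\Big|\le C'A^2DN\Big(\frac m\ell+\frac\ell{nh_n}\Big).
$$
Choose $\ell$ to be a large multiple of $A^2D(m+1)$. Since $nh_n\ge C$, the right-hand side is then at most $c'\sigma^2N/8$.

If $i,j\in\Delta$ and $|i-j|>m$, then $|E(\varepsilon_i\varepsilon_j\,|\,\OO_m(\Delta))|\le A\varphi(m)\le A/N$. So B3) gives $E(q_\Delta\,|\,\OO_m(\Delta))\ge\sigma^2\ell^d/2$. Sort the cubes into $2^d$ classes according to the parity of their position. The $\sigma$-algebra $\OO_m(\Delta)$ contains $\OO_m(I)$ and the errors in all the other cubes of the same class. Also $|q_\Delta|\le C$. The Azuma--Hoeffding inequality, applied in each class, shows that $\sum_\Delta a_\Delta^2q_\Delta\ge c'\sigma^2N/4$ outside an event of conditional probability at most $2^de^{-cN}$. Thus A3) holds with $v=c$, and the main theorem applies to $X$.

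Finally, let $X'_i=a_i(Y_i-f(i/n))/(2AD)$. Then $X'\in\W$, $R(X')=R_n(x,f)$ and $\|X-X'\|_1\le Nb_n$. By Lemma \ref{stab} and (\ref{tail}), we have $|R(X')-R(X)|\le\eta:=C\sqrt Nb_n$ outside an event of conditional probability at most $5e^{-cN}$. For admissible $z$ we have $(1+|z|)\eta\le1$ and $e^{-cN}\le\delta_ne^{-z^2/2}$. It remains to apply (\ref{main}) at $z-\eta$ and at $z+\eta$.\hfill$\Box$

\subsection{Proofs of the propositions and of the remarks}

{\em Proof of Proposition \ref{student}}. If $|R|<z_0$, then $|\hl|\le\lambda_0$ by (\ref{lower}). If $|T|\le c\sqrt N$, then $|S|\le\lambda_0vN/8$, and $|\hl|\le\lambda_0$ by (\ref{concave}). In both cases $R=\hl\sqrt\kappa$ and $T=\hl\kappa'/\sqrt Q$, where $\kappa'=-\int_0^1\psi_w''(t\hl)\,dt$. The numbers $\kappa$, $\kappa'$ and $Q$ lie in $[vN/8,CN]$ and differ by $O(N|\hl|)$. Hence $|R-T|\le C\sqrt N\hl^2$ and $r\ge c\sqrt N|\hl|$.\hfill$\Box$

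\medskip\noindent
{\em Proof of Proposition \ref{sharp}}. (i) Suppose that exactly $k$ signs are positive, with $0<k<N$. Then $\hl=S/N$ and $e^{R^2/2}=2^N(k/N)^k(1-k/N)^{N-k}$. The first claim is the classical bound $\binom Nk(k/N)^k(1-k/N)^{N-k}\ge(2N)^{-1/2}$. Moreover, $R/\sqrt N$ is a fixed smooth increasing function of $S/N\in(-1,1)$, and $|R|\ge|S|/\sqrt N$. This gives the second claim.

(ii) The statistic has the sign of $S_n=\sum_{i\in\Lambda_n(x)}\varepsilon_i$. We first build a field for one large $n$. Let $q=\lfloor nh_n/4\rfloor$, $B_1=\{1,\dots,q\}^d$ and $B_2=B_1+(q,0,\dots,0)$. Translate the pair $(B_1,B_2)$ by all the vectors of $U+20q\Z^d$, where $U$ is uniform on $\{1,\dots,20q\}^d$. Let the $r_i$ be independent symmetric signs, independent of $U$. Put $\varepsilon_i=2r_i$ on a copy of $B_2$ if the sum of the signs on the associated copy of $B_1$ is positive. Put $\varepsilon_i=r_i$ in all other cases. This field is stationary. It is a lexicographic martingale difference, because $B_1$ precedes $B_2$.

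Condition on $U$. The window meets at most one pair $(B_1',B_2')$; if it meets none, choose any pair. Let $V$ be the sum of the signs over $\Lambda_n(x)\cap B_1'$. Put
$$
s_1^2=\sharp(\Lambda_n(x)\setminus B_1'),\qquad s_2^2=s_1^2+3\,\sharp(\Lambda_n(x)\cap B_2'),
$$
and let $\pi(t)=\P(\sum_{B_1'}r_i>0\,|\,V=t)$. The Berry--Esseen theorem and the symmetry of $V$ give, uniformly in $U$,
$$
\P(S_n>0\,|\,U)-\tfrac12=E\Big(\big(\pi(V)-\pi(-V)\big)\big(\Phi(V/s_2)-\Phi(V/s_1)\big)\ind_{\{V>0\}}\,\Big|\,U\Big)+o(1).
$$
As $\pi$ is nondecreasing, this expectation is never positive. With probability at least $4^{-d}$ the pair lies inside the window, and then the expectation tends to a negative constant by the central limit theorem. Also $\P(S_n=0)\to0$. So there is $c_0>0$ such that, for large $n$, the difference $\P(S_n>0)-1/2$ is at most $-c_0$ for this field and at least $c_0$ for its opposite.

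Take geometric probabilities $(p_k)_{k\geq1}$ with $\sum_{l>k}p_l=c_0p_k$. Take large increasing $n_k$ with $u_{n_k}\le c_0p_k/2$. With probability $p_k$, use either the field built for $n_k$ or its opposite. Choose between them inductively, so that at $n=n_k$ the deviation from $1/2$ of the $k$-th component does not oppose the total deviation of the earlier ones. The mixture is a stationary lexicographic martingale difference. At $n=n_k$ its deviation is at least $c_0p_k-c_0p_k/2\ge u_{n_k}$ in absolute value.\hfill$\Box$

\medskip\noindent
{\em Proof of Remark 1}. In (a), the cross terms in B3) vanish. In (b), the conditioning in B3) has no effect, and the variance per site tends to $\sum_kE(\varepsilon_0\varepsilon_k)$.

In (c), $\varepsilon_j$ does not involve $\xi_i$ when $|i-j|>m$, so $\varphi(m)=0$. By assumption, there are two patterns on some cube which agree within distance $2m$ of its boundary and give different values to $\sum_i\varepsilon_i$. A large cube $\Delta$ contains $c\,\sharp\Delta$ translates of that cube, at mutual distance greater than both $2m$ and the range of the interaction. Given the spins outside these translates, $\sum_{i\in\Delta}\varepsilon_i$ is a constant plus a sum of independent terms, one for each translate. Both patterns have conditional probability bounded below, so each term has variance bounded below. This gives B3).

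In the Ising example, $\varepsilon_i$ takes opposite non-zero values on the two constant configurations. So reversing a large cube in one of them changes the sum.\hfill$\Box$

\medskip\noindent
{\em Proof of Remark 2}. Let $\bar\varepsilon_i$ be the clipped error. For $A$ a large multiple of $\log N_n$, we have $E((\varepsilon_i-\bar\varepsilon_i)^2\,|\,\OO_m(\{i\}))\le N_n^{-4}$. So the coefficient $\varphi(m)$ of the clipped field is at most $N_n^{-2}$. By Minkowski's inequality, this field satisfies B3) with $\sigma/2$ when $N_n$ is large. The proof of the corollary uses centring only through $\varphi(m)$, so it applies.\hfill$\Box$

\section{Application}

The corollary turns an image of $p$-values, as proposed in \cite{ES}, into a simultaneous test. Suppose that an observed image $Y$ follows (\ref{model}) and is to be compared with a reference image $g_0$. Choose points $x_1,\dots,x_k$ whose windows are at mutual distance greater than $m$, and put
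$$
p_l=2\,\bP\big(|R_n(x_l,g_0)|\big),\qquad1\le l\le k.
$$
Only the range $m$ is needed to compute these numbers. Call a window {\em null} if $g(i/n)=g_0(i/n)$ at all its points, and let $k_0$ be the number of null windows.

\begin{Prop}\label{appli}
Under the assumptions of the corollary, let $0<\alpha<1$ and suppose that
$$
\rho_n=3C_*\big(1+\sqrt{2\log(k/\alpha)}\big)N_n^{-1/2}\le1 .
$$
{\rm(i)} If $k_0=k$, the probability that $\min_lp_l\le1-(1-\alpha)^{1/k}$ lies between $(1-\rho_n)\alpha$ and $(1+\rho_n)\alpha$.

\noindent{\rm(ii)} The false discovery rate of the Benjamini--Hochberg procedure \cite{BH} at level $\alpha$ lies between $(1-\rho_n)\alpha k_0/k$ and $(1+\rho_n)\alpha k_0/k$.
\end{Prop}
{\em Proof of Proposition \ref{appli}}. The variables $p_j$, $j\ne l$, are $\OO_m(\Lambda_n(x_l))$-measurable. If $2\bP(z)=t\in[\alpha/k,1]$, then $0\le z\le\sqrt{2\log(k/\alpha)}$. So, for a null window and such a $t$, the corollary gives
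\begin{equation}\label{unif}
(1-\rho_n)\,t\le\P(p_l\le t\,|\,p_j,\ j\ne l)\le(1+\rho_n)\,t .
\end{equation}

For (i), take $t=1-(1-\alpha)^{1/k}\ge\alpha/k$. By successive conditioning, the probability lies between the values of $u\mapsto1-(1-u)_+^k$ at $(1-\rho_n)t$ and at $(1+\rho_n)t$. This function is concave, vanishes at $0$ and equals $\alpha$ at $t$. The claim follows.

For (ii), we use the usual leave-one-out argument. Let $r_l\ge1$ be the number of rejections when $p_l$ is replaced by $0$. Window $l$ is rejected if and only if $p_l\le\alpha r_l/k$, and in that case there are exactly $r_l$ rejections. So the false discovery rate is the sum over null windows of $E(r_l^{-1}\ind_{\{p_l\le\alpha r_l/k\}})$. Since $r_l$ is a function of the other $p$-values, (\ref{unif}) applies.\hfill$\Box$

\medskip
For a fixed error field as in Remark 1 and a fixed $\alpha$, both procedures are asymptotically exact when $N_n/\log k\to\infty$. With normal calibration, Student's statistic requires $N_n/(\log k)^3\to\infty$ in general, already for independent errors (Fan, Hall and Yao \cite{FHY}). If a test is made at every pixel, so that the windows overlap, the threshold $\alpha/n^d$ still gives a level of at most $(1+\rho_n)\alpha$, with $k=n^d$.

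The order $\log k$ cannot be lowered. Take independent signs, $m=0$, the uniform kernel and windows of $N$ points. If $k2^{-N}\to\infty$, then with probability tending to one some window has constant sign, and its $p$-value is $0$.

It remains to say how $R$ is computed. For $m=0$ it is the usual empirical likelihood statistic. For $d=1$, the recursion (\ref{rec}) evaluates $Z_w(\lambda)$ in linear time. In general one can use the Taylor series of $\log Z_w$, whose coefficients are sums over connected clusters of pixels \cite{SS}. For $w\in\W$ and $|\lambda|\le1/8$, the bound $|\psi_w|\le N/2$ shows that stopping this series at order $p$ leaves an error of at most $N2^{-p}$. We have not tried to optimize the constants, and we have not studied the finite-sample behaviour of the test numerically.

\end{document}
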